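# An Optimal Growth Condition for Sparse Recovery by Projected Gradient Thresholding under Box and Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of an $s$-sparse solution $x$ of $y=Ax$ under box constraints, with or without a prescribed sum. We modify the adaptive projected gradient thresholding (APGT) methods of Zhao, Xu and Li so that they keep $r\ge s$ indices and exchange a limited number of them per iteration. When the sum is not prescribed, the least squares step is also modified. Let $\alpha$ be the quadratic growth constant of the objective at $x$ over admissible $r$-sparse vectors, and let $2\beta$ be the largest squared distance between two columns of $A$. If $\beta/\alpha<1+r/s$, then with suitable parameters the methods converge geometrically, identify $x$ in finitely many iterations, and are robust to noise. With $r$ a multiple of $s$ depending on $\delta_{3s}$, the original condition $\delta_{3s}<1/\sqrt3$ is relaxed to $\delta_{3s}<\sqrt{2/3}$. For every fixed integer ratio $r/s$, no polynomial-time algorithm can replace $1+r/s$ by a larger constant unless NP = RP.

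**Keywords** projected gradient, $l_0$ constraints, compressed sensing, quadratic growth, computational threshold

**MSC(2010)** 90C26, 90C60, 94A12

## 1 Introduction

Sparse solutions of linear systems often have to satisfy side constraints. Intensities in a signal are nonnegative and bounded, and the weights of a tracking portfolio also have a fixed sum. This paper concerns the model

$$\min\ \|y-Av\|^2\quad\text{s.t.}\quad e^Tv=d,\quad 0\le v\le u,\quad \|v\|_0\le s, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, and the same model without the equality constraint.

Zhao, Xu and Li [1] introduced the APGT methods for these problems. Their main theorem gives geometric recovery under box constraints when the restricted isometry constant satisfies $\delta_{3s}<1/\sqrt3$. It also asserts recovery by a line search variant when $A$ has full row rank and condition number at most $1.64$. That assertion needs a restricted hypothesis, since $A=[I\ \ I]$ has condition number one and repeated columns. The extension of the recovery results to (1.1) is stated in [1] without proof, and Proposition 4.1 below shows that it fails.

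Related results fall into three groups. The first concerns thresholding with exactly $s$ indices. Without side constraints, Foucart [2] proved recovery by hard thresholding pursuit for $\delta_{3s}<1/\sqrt3$, and Zhao and Luo [3] obtained $\delta_{3s}<(\sqrt5-1)/2$ for iterative hard thresholding. For projected gradient descent on the sparse simplex, Kyrillidis et al. [4] give the conditions $\delta_{2s}<1/3$ and $\delta_{3s}<1/2$.

The second group allows $r\ge s$ indices and uses a restricted condition number $\kappa$. Without side constraints, Axiotis and Sviridenko [5] analyzed the replacement method of Jain, Tewari and Dhillon [6] for $\kappa<2\sqrt{r/s}$. The stronger goal of matching the best $s$-sparse objective value is reached for $r\ge(12\kappa+6)s$ in [5], with smoothness required only on pairs of coordinates. Liu and Barber [7] reach it for $\kappa<(1+r/s)/2$. De Vazelhes, Yuan and Gu [8] treat support-preserving constraints with $r$ of order $\kappa^2s$.

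The third group concerns convex relaxation and computational limits. Cai and Zhang [9] proved that $\delta_{ts}<\sqrt{1-1/t}$ is the sharp condition for $l_1$ minimization when $t\ge4/3$. Under a Small-Set Expansion hypothesis, Lin, Mirrokni and Woodruff [10] ruled out output sparsity $O(s\kappa^{1-c})$, for any fixed $c>0$, for approximate sparse least squares.

We prove a recovery theorem for the constrained problems and show that its constant is the best possible for any efficient algorithm. Let $\beta=\frac12\max_{i,j}\|a_i-a_j\|^2$, where the $a_i$ are the columns of $A$. Suppose that $\|A(x-w)\|^2\ge\alpha\|x-w\|^2$ for the $r$-sparse vectors $w$ in the box with $e^Tw\le e^Tx$. For (1.1), only those with $e^Tw=d$ are needed. Our condition is

$$\beta/\alpha<1+r/s. \tag{1.2}$$

* Under (1.2), modified APGT methods recover $x$ geometrically, finitely and robustly, with or without the equality constraint (Theorems 2.4, 2.7 and 3.1, and Corollary 2.5).
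* For a suitable $r$, the condition covers $\delta_{2s}<1/\sqrt2$, $\delta_{3s}<\sqrt{2/3}$, and every instance on which convex relaxation succeeds (Corollary 2.6). With $r=s$ it also covers some instances of (1.1) on which convex relaxation fails (Example 3.2).
* For each fixed integer $r/s$, recovery under any larger bound on $\beta/\alpha$ is NP-hard under randomized reductions (Theorem 4.3).

The intermediate iterates are $r$-sparse, so we do not claim a better constant for the unmodified method of [1]. The optimality statement concerns (1.2), and not the restricted isometry conditions that imply it.

Section 2 treats box constraints, and Section 3 adds the equality constraint. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-ones vector, and $1_S$ for the indicator vector of $S$. The number $e^Tv$ is the *mass* of $v$. The vector $v_S$ agrees with $v$ on $S$ and vanishes on the complement $\overline S$. Put $B=[0,u]^n$ and $f(v)=\|y-Av\|^2$, and let $\Pi$ be the projection onto $[0,u]$. As usual, $\delta_k=\max_{|S|\le k}\|A_S^TA_S-I\|$.

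We fix integers $r\ge s$ and $1\le q\le r$, and put
$$\sigma=\frac{s}{r+s}\le\frac12 .$$
A *working set* is a set of $\min(r,n)$ indices. Ties are broken arbitrarily.

## 2 The $l_0$ problem with box constraints

We first consider
$$\min f(v)\quad\text{s.t.}\quad v\in\Omega_1=\{v\in B:\|v\|_0\le s\}. \tag{2.1}$$
Let $y=Ax+\xi$, where $x\in\Omega_1$ and $\|\xi\|\le\eta$. We use constants $\alpha>0$ and $\Lambda\ge\beta>0$ such that

$$\|A(x-w)\|^2\ge\alpha\|x-w\|^2\quad\text{if } w\in B,\ \|w\|_0\le r,\ e^Tw\le e^Tx, \tag{2.2}$$
$$\|Av\|^2\le\beta\|v\|^2\quad\text{if } \|v\|_0\le2q,\ e^Tv=0, \tag{2.3}$$
$$\|Av\|^2\le\Lambda\|v\|^2\quad\text{if } \|v\|_0\le r+q. \tag{2.4}$$

For $q=1$, the best constant in (2.3) is the $\beta$ of the introduction. The constant $\Lambda$ will affect only the rate of convergence. Condition (1.2) holds exactly when the step range
$$\frac{\sigma}{(1-\varepsilon)\alpha}\le\mu\le\frac{1-\varepsilon}{\beta} \tag{2.5}$$
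is nonempty for some $\varepsilon\in(0,1)$. For such an $\varepsilon$, put
$$\gamma=\frac{\varepsilon^4\min(q,s)\,\beta}{40\,(r+s)\,\Lambda},\qquad \rho=\sqrt{1-\gamma}. \tag{2.6}$$

### 2.1 The algorithm and its descent property

The method selects indices from a gradient step, as in [1], but admits at most $q$ new ones, as in [6]. It then lowers the residual by a fixed factor while using as little mass as possible. This step is a basis pursuit denoising problem on the working set. Thresholding was earlier combined with an $l_1$ budget in [11].

**APGT with a least-mass step (APGT-M).** Set $x^0=0$ and choose any working set $S^0$. For $k=0,1,\dots$:

1) If $\|y-Ax^k\|\le5\eta/\varepsilon$, stop. All later iterates and working sets are understood to equal the current ones.

2) Choose $\mu_k$ in the range (2.5) and put $z=x^k+\mu_kA^T(y-Ax^k)$. Let $J$ index the $q$ largest entries of $z$ outside $S^k$, or all of them if there are fewer. Let $S^{k+1}$ be the working set indexing the largest entries of $z$ within $S^k\cup J$.

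3) Compute
$$x^{k+1}\in\arg\min\{e^Tv:\ v\in B,\ \operatorname{supp}v\subset S^{k+1},\ f(v)\le(1-\gamma)f(x^k)\}.$$

**Remarks**

(i) Entries are compared by value, not by modulus.

(ii) Step 3 is a convex problem in at most $r$ variables. The mass of $x$ is not an input.

To analyze one iteration, fix a working set $T$ and a vector $w\in B$ supported on $T$ with $e^Tw\le e^Tx$. Fix $S\supset\operatorname{supp}x$ with $|S|=s$. For a working set $U$, define
$$K(U)=\{v\in B:\ \operatorname{supp}v\subset U,\ e^Tw\le e^Tv\le e^Tx\}.$$
This polytope contains a permutation of $w$, so it is nonempty. Put
$$g=A^T(y-Aw),\qquad \psi_\mu(v)=2\langle g,v\rangle-\|v\|^2/\mu .$$
The projection of $w+\mu g$ onto $K(U)$ maximizes $\psi_\mu(p-w)$ over $p\in K(U)$.

The first lemma bounds the quantity that Liu and Barber [7] call relative concavity. They showed that $\sigma$ is its least possible value for unconstrained thresholding operators, while hard thresholding gives $\frac12\sqrt{s/r}$. With control of the mass, an ordinary projection achieves $\sigma$.

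**Lemma 2.1.** *Let $U$ be a working set, and let $z\in\mathbb R^n$ satisfy $z_j\le z_i$ for all $j\in S\setminus U$ and $i\in U$. The projection $p$ of $z$ onto $K(U)$ satisfies*
$$\langle z-p,x-p\rangle\le\sigma\|x-p\|^2 .$$

*Proof.* Put $h=x-p$, so $e^Th\ge0$. The optimality conditions give a number $\lambda$ with $p_i=\Pi(z_i-\lambda)$ on $U$, where $\lambda>0$ only if $e^Th=0$. Hence $\lambda e^Th\le0$, and $(z_i-\lambda-p_i)h_i\le0$ for $i\in U$. It follows that
$$\langle z-p,h\rangle\le\sum_{j\in S\setminus U}(z_j-\lambda)x_j. \tag{2.7}$$
We may therefore assume that $l=|S\setminus U|\ge1$, and then $|U|=r$.

Let $a=e^Tx_{S\setminus U}$ and $b=\min_{i\in U}p_i$. If $b<u$, an index attaining this minimum has $z_i-\lambda\le b$. If $b=u$, then $e^Tp=ru\ge e^Tx$, so $e^Th=0$ and we may choose $\lambda=\min_{i\in U}z_i-u$. In both cases the right side of (2.7) is at most $ab$.

Put $D=r-s$, so that $|U\setminus S|=l+D$ and $|S\cup U|=r+l$. Consider
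$$c=1_{S\setminus U}-1_{U\setminus S}+\frac{D}{r+l}\,1_{S\cup U}.$$
Since $e^Th\ge0$, we have $\langle h,c\rangle\ge a+(l+D)b$. Since $l\le s$,
$$\|c\|^2=2l+D-\frac{D^2}{r+l}\le2l+\frac{2sD}{r+s}\le4\sigma(l+D),$$
where the last inequality is equivalent to $lD\le sD$. Thus
$$4(l+D)ab\le\langle h,c\rangle^2\le4\sigma(l+D)\|h\|^2 .\qquad\square$$

Next we bound the loss caused by admitting only $q$ new indices. Let $T'$ be the working set produced by Step 2 from $T$, $w$ and $\mu$. Put $\Psi(U)=\max_{p\in K(U)}\psi_\mu(p-w)$.

**Lemma 2.2.** *Every working set $U$ with $|U\setminus T|\le s$ satisfies $\Psi(T')\ge\frac{\min(q,s)}s\Psi(U)$.*

*Proof.* Let $z=w+\mu g$. The function $\varphi(a)=\max_{0\le b\le u}(2ab-b^2)$ is nondecreasing. Duality for convex quadratic programs gives
$$\mu\Psi(U)+2\langle z,w\rangle-\|w\|^2=\min_\lambda\Big\{2\max(\lambda e^Tw,\lambda e^Tx)+\Sigma_\lambda(U)\Big\}, \tag{2.8}$$
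where $\Sigma_\lambda(U)=\sum_{i\in U}\varphi(z_i-\lambda)$.

Let $j_l$ index the $l$-th largest entry of $z$ outside $T$, and let $i_l$ index the $l$-th smallest entry inside $T$. Put
$$\Delta_l=\max\{0,\ \varphi(z_{j_l}-\lambda)-\varphi(z_{i_l}-\lambda)\},$$
with $\Delta_l=0$ once either list ends. This sequence is nonincreasing, and
$$\Sigma_\lambda(T')=\Sigma_\lambda(T)+\sum_{l\le q}\Delta_l,\qquad \Sigma_\lambda(U)\le\Sigma_\lambda(T)+\sum_{l\le s}\Delta_l .$$
With $\theta=\min(q,s)/s$, we obtain $\Sigma_\lambda(T')\ge\theta\Sigma_\lambda(U)+(1-\theta)\Sigma_\lambda(T)$ for every $\lambda$. By (2.8), $\Psi(T')\ge\theta\Psi(U)+(1-\theta)\Psi(T)$. Finally, $\Psi(T)\ge0$ because $w\in K(T)$. $\square$

We also need an exchange construction. Suppose that $z=w+\mu g$ satisfies $z_j\ge z_i$ for all $j\in U\setminus T$ and $i\in T\setminus U$. Match these two sets by a bijection $i\mapsto j(i)$, and move each entry $w_i$ to position $j(i)$. The resulting displacement $v^0$ has mass zero and satisfies
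$$w+v^0\in K(U),\qquad \|v^0\|_0\le2|U\setminus T|,\qquad \psi_\mu(v^0)=\frac2\mu\sum_{i\in T\setminus U}w_i(z_{j(i)}-z_i)\ge0. \tag{2.9}$$

We can now prove the descent property.

**Theorem 2.3.** *Assume (2.2)–(2.5). If $\|y-Aw\|>5\|\xi\|/\varepsilon$, then some $w^+\in K(T')$ satisfies $f(w^+)\le(1-\gamma)f(w)$.*

*Proof.* (1) *The gradient is correlated with the error.* Put $h=x-w$ and $R=\|y-Aw\|$. Then $\|Ah\|\ge4R/5$, so $\|\xi\|\le\varepsilon\|Ah\|/4$. From $\langle g,h\rangle=\langle y-Aw,Ah\rangle$ and $y-Aw=Ah+\xi$, we get
$$\langle g,h\rangle\ge\tfrac45R^2,\qquad \langle g,h\rangle\ge(1-\varepsilon/4)\|Ah\|^2\ge(1-\varepsilon/4)\alpha\|h\|^2 .$$
Put $\nu=(1-\varepsilon/4)\mu$ and $F=\nu\langle g,h\rangle>0$. By (2.5),
$$\sigma\|h\|^2\le\frac{1-\varepsilon}{(1-\varepsilon/4)^2}F\le(1-\varepsilon/2)F. \tag{2.10}$$

(2) *The surrogate decreases.* Let $U$ be the working set indexing the largest entries of $w+\nu g$ within $T\cup S$. Let $w+v$ be the projection of $w+\nu g$ onto $K(U)$, and put $X=\nu\langle g,v\rangle$. Applying (2.9) with step $\nu$ gives $\psi_\nu(v)\ge0$, that is, $\|v\|^2\le2X$.

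Lemma 2.1 gives $\langle\nu g-v,h-v\rangle\le\sigma\|h-v\|^2$. After expansion,
$$F-\sigma\|h\|^2\le X+(1-2\sigma)\langle v,h\rangle-(1-\sigma)\|v\|^2\le X+\|v\|\|h\|.$$
With (2.10), this yields $\varepsilon F/2\le X+\sqrt{2XF/\sigma}$. If $X<\varepsilon^2\sigma F/16$, the right side would be less than $(1/32+1/\sqrt8)\varepsilon F<\varepsilon F/2$. Hence $X\ge\varepsilon^2\sigma F/16$, which gives $\langle g,v\rangle\ge\varepsilon^2\sigma R^2/20$. Consequently,
$$\Psi(U)\ge\psi_\mu(v)\ge2(1-\nu/\mu)\langle g,v\rangle\ge\varepsilon^3\sigma R^2/40 .$$
Since $|U\setminus T|\le s$, Lemma 2.2 provides $w+v^1\in K(T')$ with
$$\psi_\mu(v^1)\ge\frac{\varepsilon^3\min(q,s)}{40(r+s)}R^2. \tag{2.11}$$

(3) *The objective decreases.* The vector $v^1$ may have $r+q$ nonzero entries, so only (2.4) applies to it. We mix it with the displacement $v^0$ given by (2.9) for $T'$, to which (2.3) applies. Put
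$$\theta=\varepsilon\beta/\Lambda,\qquad \bar v=(1-\theta)v^0+\theta v^1,\qquad E=(1-\theta)\|v^0\|^2+\theta\|v^1\|^2 .$$
The triangle and Cauchy–Schwarz inequalities give
$$\|A\bar v\|^2\le\big((1-\theta)\beta+\theta\Lambda\big)E\le(1+\varepsilon)\beta E\le E/\mu .$$
Since $\psi_\mu(v^0)\ge0$, we also have $2\langle g,\bar v\rangle\ge\theta\psi_\mu(v^1)+E/\mu$. Thus $w^+=w+\bar v\in K(T')$ satisfies
$$f(w)-f(w^+)=2\langle g,\bar v\rangle-\|A\bar v\|^2\ge\theta\psi_\mu(v^1)\ge\gamma R^2 .\qquad\square$$

### 2.2 Exact recovery from noiseless measurements

The following is our main recovery theorem for (2.1).

**Theorem 2.4.** *Let $x\in\Omega_1$ and $y=Ax$. Assume (2.2)–(2.4) with $\beta/\alpha<1+r/s$, and choose the parameters by (2.5) and (2.6), with $\eta=0$. Then APGT-M is well defined, and*
$$\|x^k-x\|\le\rho^k\|y\|/\sqrt\alpha\qquad(k\ge0).$$

*Proof.* We show by induction that $e^Tx^k\le e^Tx$. This holds for $x^0=0$. Suppose that it holds for $k$ and that the method has not stopped. Theorem 2.3 supplies a feasible point for Step 3 whose mass is at most $e^Tx$. Hence $x^{k+1}$ exists and obeys the same bound.

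Thus (2.2) applies to every iterate, and $\alpha\|x^k-x\|^2\le f(x^k)\le\rho^{2k}\|y\|^2$. $\square$

**Corollary 2.5.** *In Theorem 2.4, let $x\ne0$ have smallest nonzero entry $x_{\min}$. If*
$$k>\frac2\gamma\ln\frac{\|y\|}{\sqrt\alpha\,x_{\min}},$$
*then $x$ is the unique vector of least mass in $\{v\in B:\operatorname{supp}v\subset S^k,\ Av=y\}$.*

*Proof.* We have $\|x^k-x\|<x_{\min}$, so $\operatorname{supp}x\subset S^k$. By (2.2), every member of the set with mass at most $e^Tx$ equals $x$. $\square$

We next verify the hypothesis in three familiar situations.

**Corollary 2.6.** *Let $t\ge2$ be an integer. The hypotheses of Theorem 2.4 hold in the following cases.*

*(1) For every $x\in\Omega_1$, if $\delta_{ts}\le\delta<\sqrt{1-1/t}$. One may take*
$$q=s,\qquad \mu_k=\tfrac12,\qquad r=s\lceil8/\Delta^2\rceil,\qquad\text{where }\Delta=1-\delta\sqrt{t/(t-1)} .$$
*The rate $\rho$ then depends only on $\delta$ and $t$.*

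*(2) For every $x\in\Omega_1$, if $t\delta_{ts}+\delta_2<t-1$, with $q=1$ and $r=(t-1)s$.*

*(3) For $q=1$ and all sufficiently large $r$, if $x\in\Omega_1$ is the unique minimizer of $\|v\|_1$ over $\{v\in B:Av=Ax\}$.*

*Proof.* (1) We use the sparse representation argument of Cai and Zhang [9]. Let $h=x-w\neq0$, with $w$ as in (2.2). Then $\|h_{\overline S}\|_1\le\|h_S\|_1$. This remains true when $S$ is replaced by the indices of the $s$ largest entries of $|h|$, and we make this replacement. In particular, $\|h_{\overline S}\|^2\le\|h_S\|_1^2/s\le\|h_S\|^2$.

Put $a=\|h_S\|_1/((t-1)s)$ and $H=S\cup\{i:|h_i|>a\}$. Then $\|h_{\overline H}\|_\infty\le a$ and $\|h_{\overline H}\|_1\le(ts-|H|)a$. So $h_{\overline H}$ is a convex combination of vectors $V$ supported on $\overline H$, each having at most $ts-|H|$ nonzero entries of modulus at most $a$. These vectors satisfy $\|V\|^2\le(t-1)sa^2\le\|h_H\|^2/(t-1)$. Hence
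$$\langle Ah_H,A(h_H+V)\rangle\ge\|h_H\|^2-\delta\|h_H\|\|h_H+V\|\ge\Delta\|h_H\|^2 .$$
Averaging gives $\sqrt{1+\delta}\,\|Ah\|\ge\Delta\|h_H\|\ge\Delta\|h\|/\sqrt2$. We may therefore take
$$\alpha=\frac{\Delta^2}{2(1+\delta)},\qquad\beta=1+\delta,\qquad\Lambda=\beta\Big\lceil\frac{r+s}{2s}\Big\rceil,\qquad\varepsilon=\frac{1-\delta}2 .$$
The range (2.5) is $[4\sigma/\Delta^2,\ 1/2]$, which contains $1/2$.

(2) Take $\alpha=1-\delta_{ts}$ and $\beta=1+\delta_2$.

(3) The cone generated by $\{x-w:w\in B,\ e^Tw\le e^Tx\}$ is polyhedral and meets $\ker A$ only at zero. By compactness, (2.2) holds with some $\alpha>0$ independent of $r$. Any $r\ge s$ with $r>(\beta/\alpha-1)s$ will do. $\square$

For $t=3$, part (1) reaches $\delta_{3s}<\sqrt{2/3}\approx0.816$, but the ratio $r/s$ grows without bound near this value. Part (2) uses only $2s$ indices and reaches $\delta_{3s}<(2-\delta_2)/3$. This exceeds $1/\sqrt3$ whenever $\delta_2<2-\sqrt3$.

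### 2.3 Stable recovery from noisy measurements

**Theorem 2.7.** *Let $x\in\Omega_1$ and $\|y-Ax\|\le\eta$. Under (2.2)–(2.6), APGT-M is well defined, and*
$$\|x^k-x\|\le\frac1{\sqrt\alpha}\Big(\rho^k\|y\|+\frac{6\eta}\varepsilon\Big)\qquad(k\ge0).$$

*Proof.* Theorem 2.3 applies until the method stops. The induction in Theorem 2.4 therefore gives $e^Tx^k\le e^Tx$ for all $k$. By construction, $\|y-Ax^k\|\le\max(\rho^k\|y\|,5\eta/\varepsilon)$. By (2.2), $\sqrt\alpha\|x^k-x\|\le\|y-Ax^k\|+\eta$. $\square$

If $y=A\tilde x+\xi$ and $\tilde x\in B$ is not sparse, apply the theorem to $x=\tilde x_S$, where $S$ indexes the $s$ largest entries of $\tilde x$. In this case $\eta$ is a bound on $\|A\tilde x_{\overline S}+\xi\|$.

## 3 The $l_0$ problem with equality and box constraints

We now turn to (1.1), whose feasible set is $\Omega_2=\{v\in\Omega_1:e^Tv=d\}$. The mass is known, so the ordinary least squares step can be kept.

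**APGT with the equality constraint (APGT-E).** Choose any $x^0\in B$ of mass $d$ supported on a working set $S^0$. For $k=0,1,\dots$, obtain $S^{k+1}$ by Step 2 of APGT-M, and compute
$$x^{k+1}\in\arg\min\{f(v):\ v\in B,\ e^Tv=d,\ \operatorname{supp}v\subset S^{k+1}\}.$$

**Remarks**

(i) For $q=r=s$, this is the iteration of [1, Section 3] with steps $\mu_k$.

(ii) Neither $\gamma$ nor a noise bound is an input.

**Theorem 3.1.** *Let $x\in\Omega_2$ and $y=Ax+\xi$. Assume (2.2) only for $e^Tw=d$, and assume (2.3) and (2.4) only for $e^Tv=0$. If $\beta/\alpha<1+r/s$ and the steps satisfy (2.5), then APGT-E obeys*
$$\|x^k-x\|\le\frac1{\sqrt\alpha}\Big(\rho^k\|y-Ax^0\|+\frac{6\|\xi\|}\varepsilon\Big).$$
*If $\xi=0$, then $x^k=x$ for every $k\ge1$ with $\rho^k\|y-Ax^0\|<\sqrt\alpha\,x_{\min}$.*

*Proof.* Take $w=x^k$ in Section 2.1. Every point of $K(U)$ now has mass $d$, so the proof of Theorem 2.3 uses only the stated assumptions. The new iterate minimizes $f$ over $K(S^{k+1})$. Hence the residual norm contracts by the factor $\rho$ whenever it exceeds $5\|\xi\|/\varepsilon$.

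The residual norm never increases, because (2.9) and $\mu_k\beta\le1$ give $f(w)-f(w+v^0)\ge\psi_{\mu_k}(v^0)\ge0$. The error bound now follows as in Theorem 2.7.

For the last assertion, the error bound gives $\operatorname{supp}x\subset S^k$. Then $f(x^k)=0$, and (2.2) gives $x^k=x$. $\square$

Corollary 2.6 applies to APGT-E as well. In part (3), it is enough that $x$ be the only solution of $Av=y$ in $B$ with mass $d$. The next example shows that Theorem 3.1 can apply even when this convex relaxation does not determine $x$.

**Example 3.2.** Let $s\ge10$, $n=3s$, $u=1$ and $S=\{1,\dots,s\}$. Let $x_i=2^{-i}$ on $S$ and $x_i=0$ elsewhere. Put
$$d=e^Tx,\qquad v=1_S-\tfrac121_{\overline S},\qquad A=I-vv^T/\|v\|^2 .$$
For small $\theta>0$, the vectors $x-\theta v$ are further solutions in $B$ with mass $d$.

Let $w\in\Omega_2$, $h=x-w$, $b=e^Tw_{\overline S}$ and $l=\|w_{\overline S}\|_0$. The vector $w$ vanishes on some set $Z\subset S$ of size $l$. The geometric decay of $x$ gives $\|x_Z\|_1^2\le3\|x_Z\|^2$. Since $e^Th_S=b$,
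$$2b\le\sqrt3\|h_Z\|+\sqrt{s-l}\,\|h_{S\setminus Z}\|+\sqrt l\,\|h_{\overline S}\|\le\sqrt{s+3}\,\|h\| .$$
Therefore
$$\|Ah\|^2=\|h\|^2-\frac{3b^2}{2s}\ge\Big(1-\frac{3(s+3)}{8s}\Big)\|h\|^2 .$$
So we may take $\alpha>1/2$ and $\beta=1$, and Theorem 3.1 applies with $q=r=s$.

## 4 Optimality of the recovery condition

### 4.1 A lower bound for all step sizes

We first show that the constant in (1.2) cannot be increased for APGT-E, even under a uniform two-sided hypothesis.

**Proposition 4.1.** *Let $r\ge s$, $u\ge1$ and $d=s$. In each case below there are $A$, $x\in\Omega_2$ and a starting point such that APGT-E with $y=Ax$ never selects an index of $\operatorname{supp}x$, for any $q$ and any positive steps.*

*(1) $\kappa>1+r/s$, and $\kappa^{-1}\|h\|^2\le\|Ah\|^2\le\|h\|^2$ for all $(r+s)$-sparse $h$.*

*(2) $r=s$, $\delta>1/2$, and $\delta_{3s}\le\delta$.*

*Proof.* Let $n=s+2r$ and $x=1_S$ with $|S|=s$. For $0<c\le1$, put $v=1_S-c1_{\overline S}$ and $A^TA=I-\zeta vv^T$, where $\zeta$ is slightly larger than $1/(s(1+c)^2)$. Positive definiteness is checked below.

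Let $T\subset\overline S$ be a working set. For vectors $w$ of mass $s$ supported on $T$, the product $\langle v,x-w\rangle=s(1+c)$ is constant. Thus the least squares solution on $T$ is $w=(s/r)1_T$. At this point,
$$g_j=\zeta sc(1+c)\quad(j\in\overline S\setminus T),\qquad g_j=1-\zeta s(1+c)\quad(j\in S).$$
The first value is the larger one, and it occurs at $r$ indices. Hence the next working set again lies in $\overline S$. We start the method at such a $w$.

For (1), take $c=s/r$. Then $\|v\|^2=s(1+2c)<s(1+c)^2$, so the matrix is positive definite. Its eigenvalues on any $r+s$ coordinates are at least $1-\zeta s(1+c)$, which can be made arbitrarily close to $\sigma$.

For (2), take $c=1/2$. The eigenvalues are $1$ and a number arbitrarily close to $1/3$. Multiply $A$ by $\sqrt{3/2}$. $\square$

One obtains examples with $m\ll n$ by appending a wide diagonal block with a small restricted isometry constant. The new coordinates have zero gradient and are never selected. Since $1/2<1/\sqrt3$, part (2) shows that the guarantee of [1] does not extend to (1.1) for the original method.

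### 4.2 A lower bound for all efficient algorithms

Fix an integer $t\ge2$ and a number $\kappa>0$. Let $\mathrm{REC}(t,\kappa)$ be the following problem. The input is a rational instance of (1.1). It is promised that some $x\in\Omega_2$ satisfies $y=Ax$ and satisfies (2.2) for $e^Tw=d$, with
$$r=(t-1)s,\qquad \alpha=\beta/\kappa,\qquad \beta=\tfrac12\max_{i,j}\|a_i-a_j\|^2>0 .$$
The task is to find $x$.

We use the theorem of Valiant and Vazirani [12]: if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $2/3$, then NP = RP. The reduction combines the low-degree encoding of [13] with local consistency equations of Sherali–Adams type [14]. Codes and exact linear constraints are also used to create gaps without the PCP theorem in [15].

**Encoding a formula.** Take a 3-CNF formula on $N$ variables, with $N$ large. In this subsection, put $k=\lceil\sqrt{\log_2N}\rceil$ and $D=\lceil\log_kN\rceil\le k^2$. Let $\mathbb F$ be a prime field of size $Q\in[k^4,2k^4]$. Both $Q^D\le(kN)^5$ and $Q^k$ are bounded by polynomials in $N$. After adding variables fixed by unit clauses, identify the Boolean variables with the grid $\{0,\dots,k-1\}^D\subset\mathbb F^D$.

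A *line* means an axis-parallel line in $\mathbb F^D$. A *label* of a line is a polynomial of degree less than $k$ on it. We impose the following constraints, each involving at most three lines.

* The labels of two intersecting lines agree at their common point.
* The values at grid points, read from the lines in the first direction, are Boolean and satisfy each clause.

A function of degree less than $k$ in each variable is determined by its values on the grid, and these values can be prescribed freely. So labelings satisfying all constraints correspond bijectively to satisfying assignments.

The encoding has the following spreading property. Suppose that nonnegative numbers $F(i)$ and $F(i,z)$ are given for lines $i$ and points $z\in i$, and that
$$F(i,z)\le F(i),\qquad \mathbb E_{z\in i}F(i,z)\ge(1-k/Q)F(i),\qquad |F(i,z)-F(i',z)|\le\zeta. \tag{4.1}$$
All averages are uniform. Then
$$\mathbb E_iF(i)\ge(1-1/k)\max_iF(i)-D\zeta. \tag{4.2}$$
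To see this, start at a maximizing line. Repeatedly choose a random point on the current line and pass to another line through it. Use a new direction in each of the first $D-1$ steps, and a uniformly random direction in step $D$. The final line is uniform. Each step takes an expected value $a$ to at least $(1-k/Q)a-\zeta$, and $Dk/Q\le1/k$.

**The linear system.** Fix a constant $\ell\ge4$. Let $I$ range over the ordered $\ell$-tuples of lines, with repetitions allowed, and let $L$ be their number. Introduce a variable $p_I(\tau)$ for each labeling $\tau$ of the lines occurring in $I$ that violates no constraint among them. We view $p_I$ as a measure.

The system $Cp=b$ requires each $p_I$ to have mass one. It also requires $p_I$ and $p_{I'}$ to have the same marginal on every set of lines contained in both tuples. It has polynomial size, and the entries of $C$ lie in $\{0,\pm1\}$.

Suppose that the formula is uniquely satisfiable. Call a partial labeling *wrong* if it differs somewhere from the unique valid labeling. Let $p^*$ be the $0$–$1$ solution of $Cp=b$ given by the valid labeling. For $p\ge0$, let $W_I$ be the $p_I$-mass of wrong labelings, and put $\omega=\mathbb E_IW_I$.

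**Lemma 4.2.** *For every $\varepsilon\in(0,1)$ there are constants $\ell$ and $c$ such that, for all large $N$, every uniquely satisfiable formula and every $p\ge0$,*
$$\|p-p^*\|/\sqrt L\le(1+\varepsilon)\omega+N^c\|Cp-b\| .$$

*Proof.* Put $\eta=\|Cp-b\|_1$. Write $O^*(\eta)$ for a term bounded by $\eta$ times a power of $N$ depending only on $\ell$.

For each set $J$ of at most $\ell$ lines, let $p_J$ be the marginal on $J$ of one fixed tuple containing $J$. The marginal obtained from any other tuple or larger set is within $\eta$ of $p_J$ in $l_1$ norm. For a labeling $\tau$ of $J$, write $p(\tau)=p_J(\tau)$. Let $\phi_i$ be the $p_{\{i\}}$-mass of wrong labels, and put $\phi=\max_i\phi_i$.

(1) *The wrong mass is nearly constant over tuples.* Fix a line $j$. Under $p_{\{i,j\}}$, let $F(i)$ be the mass of labelings that are wrong at both $j$ and $i$. Let $F(i,z)$ be the mass of those that are wrong at $j$ and whose label on $i$ has an incorrect value at $z$.

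Distinct labels agree at fewer than $k$ points. This fact and comparison with $p_{\{i,i',j\}}$ give (4.1) with $\zeta=2\eta$. Since $F(j)=\phi_j$, (4.2) gives
$$\mathbb E_iF(i)\ge(1-1/k)\phi_j-2D\eta. \tag{4.3}$$
Also $F(i)\le\phi_i+\eta$ and $\mathbb E_i\phi_i\le\omega+\eta$. Hence
$$(1-1/k)\phi\le\omega+O^*(\eta). \tag{4.4}$$

Let $G(j,i)$ be the $p_{\{i,j\}}$-mass of labelings that are wrong at $j$ and correct at $i$. We have $G(j,i)+F(i)\le\phi_j+\eta$. Thus $G\le\phi+\eta$, and (4.3) gives $\mathbb E_iG(j,i)\le\phi/k+(2D+1)\eta$. It follows that $(\mathbb EG^2)^{1/2}\le\phi/\sqrt k+O^*(\eta)$.

For $I=(i_1,\dots,i_\ell)$, the union bound gives $W_I\le\phi+\sum_{l\ge2}G(i_l,i_1)+\ell\eta$. Therefore
$$(\mathbb E_IW_I^2)^{1/2}\le(1+\ell/\sqrt k)\phi+O^*(\eta). \tag{4.5}$$

(2) *The mass of a wrong labeling splits when a random line is added.* Let $\tau$ be a wrong labeling of $J$, where $|J|\le\ell-3$. For a line $i$, let $\pi_i(a)$ be the $p_{J\cup\{i\}}$-mass of the extension of $\tau$ that gives $i$ the label $a$. If $i\in J$, then $\pi_i$ is concentrated on $\tau(i)$. In all cases, $|\,\|\pi_i\|_1-p(\tau)|\le\eta$. We claim that
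$$(\mathbb E_i\|\pi_i\|^2)^{1/2}\le0.95\,p(\tau)+151D\eta. \tag{4.6}$$
This is immediate if $p(\tau)\le150D\eta$. Otherwise divide all the measures and $\eta$ by $p(\tau)$. This step uses only the agreement of marginals, so we may assume $p(\tau)=1$ and $D\eta\le1/150$.

Give each line a label maximizing $\pi_i$. This labeling extends $\tau$, so it violates a constraint on some set $J_0$ of at most three lines. Under $p_{J\cup J_0}$, the extensions of $\tau$ have mass at least $1-\eta$. Each extension with positive mass differs from the chosen labeling on $J_0$. Thus some $j\in J_0$ satisfies
$$\|\pi_j\|_1-\|\pi_j\|_\infty\ge(1-\eta)/3-\eta .$$

For a nonnegative measure $\pi$, define
$$V(\pi)=\sum_{a\ne a'}\pi(a)\pi(a')=\|\pi\|_1^2-\|\pi\|^2 .$$
Then $V(\pi_j)\ge(1-\eta)(1-4\eta)/3\ge1/3-2\eta$.

Let $\pi_{i,z}$ be the image of $\pi_i$ under evaluation at $z\in i$. If $i$ and $i'$ both contain $z$, comparison with $p_{J\cup\{i,i'\}}$ gives $\|\pi_{i,z}-\pi_{i',z}\|_1\le2\eta$. Moreover, $V$ is $3$-Lipschitz in $l_1$ on measures of mass at most $3/2$. So $F(i)=V(\pi_i)$ and $F(i,z)=V(\pi_{i,z})$ satisfy (4.1) with $\zeta=6\eta$. By (4.2) and $k\ge2$,
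$$\mathbb E_i\|\pi_i\|^2\le(1+\eta)^2-\tfrac12\big(\tfrac13-2\eta\big)+6D\eta\le\tfrac56+10D\eta\le0.9 .$$
This proves (4.6).

(3) *The wrong coordinates have small Euclidean norm.* For independent uniform lines $i_1,\dots,i_l$, put $c_l^2=\mathbb E\sum_\tau p(\tau)^2$. The sum runs over the labelings of $\{i_1,\dots,i_l\}$ that are wrong at $i_1$. Clearly $c_1\le\phi$.

Each sum has polynomially many terms. By (4.6) and Minkowski's inequality, $c_{l+1}\le0.95c_l+O^*(\eta)$ for $l\le\ell-3$. For the remaining $l<\ell$, the bound $\|\pi_i\|\le p(\tau)+\eta$ gives $c_{l+1}\le c_l+O^*(\eta)$. A wrong labeling of a tuple is wrong in at least one position. By symmetry,
$$\Big(\mathbb E_I\sum_{\tau\text{ wrong}}p_I(\tau)^2\Big)^{1/2}\le\sqrt\ell\,c_\ell+\eta\le\sqrt\ell\,(0.95)^{\ell-3}\phi+O^*(\eta). \tag{4.7}$$

The correct coordinate of $p_I$ differs from one by at most $W_I+\eta$. Combining (4.4), (4.5) and (4.7), we obtain
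$$\frac{\|p-p^*\|}{\sqrt L}\le\frac{1+\ell/\sqrt k+\sqrt\ell\,(0.95)^{\ell-3}}{1-1/k}\,\omega+O^*(\eta).$$
Choose $\ell$ with $\sqrt\ell\,(0.95)^{\ell-3}\le\varepsilon/2$. Since $k\to\infty$ and $C$ has polynomially many rows, the lemma follows. $\square$

**Theorem 4.3.** *Fix an integer $t\ge2$.*

*(1) For every fixed $\kappa<t$, APGT-E with $q=1$ and a suitable constant step solves $\mathrm{REC}(t,\kappa)$ in polynomial time.*

*(2) For every fixed $\kappa>t$, no randomized polynomial-time algorithm solves $\mathrm{REC}(t,\kappa)$ with probability at least $2/3$ unless NP = RP. This remains true if the growth inequality is promised for all nonnegative $r$-sparse $w$. In particular, the lower bound also applies to (2.1).*

*Proof.* (1) Choose a rational $\varepsilon\in(0,1)$ with $\kappa\le(1-\varepsilon)^2t$, and take $\mu_k=(1-\varepsilon)/\beta$. Then (2.5) holds. Start from a vector with $s$ entries equal to $d/s$.

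A vector $v$ of mass zero is $\frac12\|v\|_1$ times a convex combination of differences of coordinate vectors. Hence $\|Av\|^2\le\frac12\beta\|v\|_1^2$, and we may take $\Lambda=r\beta$. This gives $1/\gamma=O(r^2)$.

The vector $x$ is the unique solution of a rational system of linear equations and inequalities on its support, so it has polynomial bit size. By Theorem 3.1, it is reached in polynomially many iterations. Each iteration solves a convex quadratic program whose data are part of the input, which takes polynomial time [16].

(2) Apply Lemma 4.2 with a small constant $\varepsilon$. Replace every variable of the system $Cp=b$ by $M\ge2$ copies. For a vector $w$ indexed by the copies, let $\bar w$ list the averages over each group of copies. Let $Pw$ be the vector obtained by replacing each entry by its group average, so $P$ is an orthogonal projector. Define
$$Aw=\big(w-Pw,\ \Gamma C\bar w\big),\qquad y=(0,\Gamma b),\qquad s=d=LM,\qquad u=1,$$
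where $\Gamma=\lceil(N^c+2)\sqrt{2s/\varepsilon}\,\rceil$.

The columns of the second block have norm at most $N^{O(1)}/\sqrt M$, with an exponent independent of $M$. Choose $M$ polynomial in $N$ so that these norms are at most $\varepsilon$. The instance then has polynomial size, and $0<\beta\le1+2\varepsilon^2$.

Suppose that the formula is uniquely satisfiable. Let $x=1_S$ consist of the copies of $p^*$. Then $x\in\Omega_2$ and $Ax=y$. Take any nonnegative $r$-sparse $w$, and put $h=x-w$, $p=\bar w$ and $\zeta=\|Cp-b\|$. By orthogonality,
$$\|Ah\|^2=\|h\|^2-M\|p-p^*\|^2+\Gamma^2\zeta^2. \tag{4.8}$$

We have $e^Tw_{\overline S}=s\omega$. Each $p_I$ has mass at most $1+\zeta$, so $e^Th_S\ge s(\omega-\zeta)$. Hence the vector $v=1_S-\frac1{t-1}1_{\operatorname{supp}w\setminus S}$ satisfies
$$\|v\|^2\le\frac{st}{t-1},\qquad\langle h,v\rangle\ge\frac{st}{t-1}(\omega-\zeta).$$
Thus $\sqrt s\,\omega\le\sqrt{1-1/t}\,\|h\|+\sqrt s\,\zeta$. By Lemma 4.2,
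$$\sqrt M\,\|p-p^*\|\le(1+\varepsilon)\sqrt{1-1/t}\,\|h\|+(N^c+2)\sqrt s\,\zeta .$$
Square this using $(X+Y)^2\le(1+\varepsilon)X^2+2Y^2/\varepsilon$, and substitute into (4.8). The choice of $\Gamma$ gives
$$\|Ah\|^2\ge\big(1-(1+\varepsilon)^3(1-1/t)\big)\|h\|^2 .$$
The coefficient tends to $1/t>1/\kappa$ as $\varepsilon\to0$. For small $\varepsilon$ it exceeds $\beta/\kappa$, so the promise holds.

The satisfying assignment can be read from $x$. An algorithm for $\mathrm{REC}(t,\kappa)$ would therefore imply NP = RP by [12]. $\square$

## 5 Concluding remarks

Controlling the mass of the iterates and limiting the number of exchanged indices allows projected gradient thresholding to recover a sparse vector whenever $\beta/\alpha<1+r/s$. The condition involves only quadratic growth at the target and the distances between columns. For problem (1.1) with a fixed integer ratio $r/s$, the constant $1+r/s$ separates polynomial-time recovery from NP-hardness under randomized reductions.

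We have not settled the boundary case $\beta/\alpha=1+r/s$, and the rate (2.6) has not been optimized. Our hard instances satisfy the growth inequality at the target vector. We do not prove NP-hardness under a lower eigenvalue bound on all $(r+s)$-sparse vectors.
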